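# The Cost of Universal Interpolation with Diagonal Weights: Depth for ReLU, Size for Smooth Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A residual network in which a nonlinear map $f$ is frozen, and only diagonal scalings and biases are trained, is modelled by the control family $\mathcal F_{\rm diag}(f)$. This family is known to interpolate all finite data when $f$ is fully coordinate nonlinear, even though its vector fields may fail to span all directions at the data. We ask how long the flow must run, with bounded weights, to displace the data arbitrarily by at most $\varepsilon$. We prove that this time has exact order $\varepsilon^{1/r}$, and we compute $r$ from trees that record how the variables of $f$ interact. For piecewise affine $f$ the exponent is the depth of a tree, and for smooth $f$ with bounded derivatives it is the size of a tree. One formula covers both cases and kinks of every intermediate order, and it can give non-integer exponents. For every Lipschitz, fully coordinate nonlinear $f$ and any $N\ge2$ points in $\mathbb R^d$, the time is $O(\varepsilon^{1/\min\{d,\lfloor\log_2N\rfloor\}})$, and this bound is attained.

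## 1. Introduction

When a residual network is viewed as a dynamical system, fitting a training set becomes the problem of steering finitely many points with a common control. A control family that can always do this has the *universal interpolation property* (UIP) [7, 9, 20]. The property is now known under weak assumptions on the nonlinearity. For that very reason, it says little about how one nonlinearity compares with another.

Consider the system
$$\dot x(t)=D(t)\,f\big(\Lambda(t)x(t)+b(t)\big),\qquad x(t)\in\mathbb R^d,\tag{1.1}$$
where $f$ is a fixed Lipschitz map, the controls are piecewise constant, and $D,\Lambda$ are diagonal. Its vector fields form the diagonal affine invariant family $\mathcal F_{\rm diag}(f)$. It is a continuous-time analogue of training only the scales and shifts of a frozen network [13].

Cheng et al. [7] proved the UIP for (1.1) under a condition on the Fourier transform of $f$. Building on [10], Cai and Duan [4, Theorem 2.9] weakened this condition to full coordinate nonlinearity, which allows components such as $\sin x_1+\sin x_2$. They also observed that, for this example, the vector fields miss a direction at the four corners of a square [4, Remark 3.8]. Their proof avoids such configurations by first moving the points elsewhere. This suggests the question studied here: **what does it cost to move in the missing directions, and how does the cost depend on $f$?**

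Existing results do not appear to answer it. The recent criteria in [1, 5] are qualitative. The constructions in [2, 20] use weight matrices that need not be diagonal. Cheng et al. [8] describe the minimal approximation time by a variational problem, which they solve for one-dimensional ReLU flows. For smooth fields, the ball–box theorem [19] describes small-time reachable sets through Lie brackets, with integer exponents. Its nonsmooth versions, such as [12, 17], require enough derivatives to form the brackets, at least in a generalized sense. System (1.1) can need brackets of length $d$, while $f$ may be only Lipschitz.

We prove a ball–box theorem for (1.1) with explicit exponents. It shows that a lack of smoothness helps. For example, let every component of $f$ be $\sigma(x_1)+\dots+\sigma(x_d)$, and let the data be $\{0,1\}^d$ with $d\ge3$. The time needed to realize all displacements of size $\varepsilon$ is then of order
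$$\varepsilon^{1/2}\ \text{ for ReLU},\qquad \varepsilon^{1/3}\ \text{ for ELU},\qquad \varepsilon^{1/d}\ \text{ for }\tanh\text{ and }\sin .$$
We also show that the Fourier condition of [7] holds exactly when the cost is linear in $\varepsilon$ on every data set.

Section 2 gives the notation, the theorems and the examples. Section 3 contains the proofs.

## 2. Notations and results

### 2.1. Control family and interpolation cost

Let $d\ge2$ and $[d]=\{1,\dots,d\}$, and let $f=(f_1,\dots,f_d)$ be globally $L$-Lipschitz. We write $e_k$ for the coordinate vectors, $x_S=(x_j)_{j\in S}$, $\partial_E=\prod_{j\in E}\partial_j$, and $\phi_g^t$ for the flow of a field $g$. Derivatives are taken in the sense of distributions. The *interaction sets* of $f_k$ are the members of
$$\mathcal E_k=\{E\subset[d]\mid E\neq\emptyset,\ \partial_Ef_k\ne0\}.$$
Nonempty subsets of interaction sets are interaction sets. We write $j\to k$ if $\{j\}\in\mathcal E_k$, that is, if $f_k$ depends on $x_j$.

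**Assumption 2.1.** Throughout the paper:

- (A1) If $j\to k$, then $\partial_j^2f_k\ne0$.
- (A2) The directed graph with edges $j\to k$ is strongly connected.

Full coordinate nonlinearity means that $\partial_j^2f_k\neq0$ for all $j,k$, so it implies both conditions. Condition (A2) is necessary for the UIP: without it, some output coordinate is independent of some input coordinate.

**Definition 2.2 (Interpolation cost).** Let $\mathcal H_T$ be the set of flow maps of (1.1) with total time at most $T$, with $\|D\|,\|\Lambda\|\le1$, and with arbitrary biases. For a finite set $X\subset\mathbb R^d$, put
$$R_X(T)=\{(\varphi-\mathrm{id})|_X\mid\varphi\in\mathcal H_T\}.$$
The *cost* $\tau_X(\varepsilon)$ is the infimum of the times $T$ for which $R_X(T)$ contains every $u:X\to\mathbb R^d$ with $\|u\|_\infty:=\max_{k,x}|u_k(x)|\le\varepsilon$.

The set $\mathcal H_T$ is closed under inversion, and its members are $e^{LT}$-Lipschitz.

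### 2.2. Order of a nonlinearity and interaction trees

**Definition 2.3 (Order).** Let $1\le s<\infty$ and $n=\lceil s\rceil$. We say that $f$ has *order $s$* if the following hold.

- (O1) The derivatives of $f$ of orders $1,\dots,n-1$ are bounded, and those of order $n-1$ are uniformly Hölder continuous with exponent $s-n+1$.
- (O2) For each $k$ and each $E\in\mathcal E_k$ there is a point $b$ at which the limit
$$F_0(y)=\lim_{\rho\downarrow0}\rho^{-s}\big(f_k(b+\rho y)-P(\rho y)\big)$$
exists for all $y$ and satisfies $(\partial_E)^mF_0\ne0$ for all $m$. Here $P$ is the Taylor polynomial of $f_k(b+\cdot)$ of degree $n-1$.

We say that $f$ has *order $\infty$* if it is smooth and each derivative of positive order is bounded.

Condition (O2) says that every interaction is present in a kink of order $s$. The definition also applies to a nonlinear Lipschitz activation $\sigma:\mathbb R\to\mathbb R$. ReLU and leaky ReLU have order $1$. ELU, which equals $t$ for $t\ge0$ and $e^t-1$ for $t<0$, has order $2$. The functions $\tanh$, $\sin$ and softplus have order $\infty$. The product of $\max(t,0)^s$ with a smooth cutoff equal to $1$ near $0$ has order $s$.

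For nonnegative numbers, arranged so that $a_1\ge\dots\ge a_m$, define
$$\langle a_1,\dots,a_m\rangle_s=\sum_{l=1}^m\pi_la_l,\qquad \pi_l=\min\{1,\max\{s-l+1,0\}\}.\tag{2.1}$$
This is the sum of the $s$ largest numbers, with the last one counted fractionally.

**Definition 2.4 (Interaction tree).** An *interaction tree* is a finite rooted tree, with at least two nodes, whose nodes carry labels in $[d]$. If an internal node has label $k$, the set of labels of its children must belong to $\mathcal E_k$. Labels may repeat, even among siblings.

Leaves have weight $0$. A node whose children have weights $a_1,\dots,a_m$ has weight
$$1+\langle a_1,\dots,a_m\rangle_s .$$
The weight of the tree is that of its root. For $S\subset[d]$, let $r_k^s(S)$ be the least weight of a tree whose root has label $k$ and whose leaf labels include $S$.

For $s=1$ the weight is the **depth** of the tree. For $s=\infty$ it is the **size**, meaning the number of internal nodes.

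Admissible trees exist by (A2): choose $i\to k$, and attach to the root, for every $j\in[d]$, a path from a leaf labelled $j$ to a child labelled $i$. The minimum is attained, because the weight is at least the depth and so only finitely many weights lie below any bound. The number $r_k^s(S)$ is nondecreasing in $S$ and in $s$. It equals $1$ if $S\in\mathcal E_k\cup\{\emptyset\}$, and it is at least $2$ otherwise.

The *box* $B_X^s(T)$ consists of all $u:X\to\mathbb R^d$ of the form
$$u_k(x)=\sum_{S\subset[d]}T^{\,r_k^s(S)}\,v_{k,S}(x_S),\qquad |v_{k,S}|\le1.\tag{2.2}$$
The *exponent of the data*, $r^s(X)$, is the least $r$ with the following property: for every $k$, each function on $X$ is a sum of functions of $x_S$ with $r_k^s(S)\le r$.

### 2.3. Main results

Constants may depend on $f$ and $X$, but not on $T$ or $\varepsilon$. We identify $\mathbb R^d$ with the constant displacements.

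**Theorem 2.5 (Sharp cost of interpolation).** *Let $f$ have order $s\in[1,\infty]$, and let $X$ be a finite set with at least two points. There are $c,C>0$ such that, for all small $T$,*
$$B_X^s(cT)\ \subset\ R_X(T)\ \subset\ B^s_X(CT)+\mathbb R^d .\tag{2.3}$$
*Consequently, $\tau_X(\varepsilon)\asymp\varepsilon^{1/r^s(X)}$ as $\varepsilon\to0$.*

The summand $\mathbb R^d$ appears because large biases give fast translations when $f$ is unbounded. The theorem applies to the usual networks.

**Proposition 2.6.**

1. *If $f$ is piecewise affine with finitely many pieces, for instance a ReLU network of any depth satisfying Assumption 2.1, then $f$ has order $1$.*
2. *Let $\sigma$ be a nonlinear activation of order $s$ that is smooth outside a finite set. Let $f_k(x)=\sum_\nu a_{k\nu}\sigma(w_{k\nu}\cdot x+b_{k\nu})$ be a finite sum with $a_{k\nu}\ne0$, in which the vectors $w_{k\nu}$ are nonzero and, for fixed $k$, pairwise nonparallel. Then (A1) holds, $f$ has order $s$, and $\mathcal E_k$ consists of the nonempty subsets of the supports of the $w_{k\nu}$.*

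In the next two examples, $\sigma$ is as in part 2. The first extends [4, Example 2.10].

**Example 2.7.** Let $f_k(x)=\sigma(x_1)+\dots+\sigma(x_d)$ for every $k$. Then $r_k^s(S)=\min\{|S|,1+s\}$ for $S\neq\emptyset$, and for $N\ge2$,
$$\max_{|X|=N}r^s(X)=\min\{d,\ \lfloor\log_2N\rfloor,\ 1+s\}.$$
The cube $\{0,1\}^d$ has exponent $\min\{d,1+s\}$, so every real number in $[2,d]$ occurs. The square in [4, Remark 3.8] has cost of order $\sqrt\varepsilon$.

**Example 2.8.** Let $\Gamma$ be a connected graph on $[d]$. Let $f(x)=\sigma(Wx)$, where $W_{kj}\ne0$ exactly when $j=k$ or $j$ is adjacent to $k$. For $X=\{0,1\}^d$,
$$r^1(X)=\operatorname{diam}\Gamma,\qquad r^\infty(X)=\max_k\gamma_k,$$
where $\gamma_k$ is the least size of a connected dominating set of $\Gamma$ containing $k$.

For instance, take binary $n\times n$ images and a zero-padded $3\times3$ convolution with nonzero entries. The exponent is $n-1$ for ReLU, at most $2n-3$ for ELU, and at least $n^2/9$ for $\tanh$.

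Our second theorem needs no order. It shows that, for given interaction sets, piecewise affine maps are the cheapest nonlinearities and smooth maps are the most expensive.

**Theorem 2.9 (General Lipschitz nonlinearities).** *Let $f$ satisfy Assumption 2.1, and let $|X|=N\ge2$. For small $\varepsilon$,*
$$c\,\varepsilon^{1/r^1(X)}\le\tau_X(\varepsilon)\le C\,\varepsilon^{1/r^\infty(X)}.\tag{2.4}$$
*Moreover:*

1. *Either $\tau_X(\varepsilon)\asymp\varepsilon$, or $\tau_X(\varepsilon)\ge c\sqrt\varepsilon$ for all small $\varepsilon$.*
2. *The first alternative holds for every $X$ if and only if each $\operatorname{supp}\hat f_k$ contains a point $\xi$ with $\xi_1\cdots\xi_d\ne0$.*
3. *If $f$ is fully coordinate nonlinear, then $\tau_X(\varepsilon)\le C\varepsilon^{1/\min\{d,\lfloor\log_2N\rfloor\}}$.*

The condition in part 2 is that of Cheng et al. [7]. Hence every nonlinearity covered by [4, Theorem 2.9(2)] but not by that condition costs at least $c\sqrt\varepsilon$ on some data set. By Example 2.7, the choice $\sigma=\sin$ attains the bound in part 3 for all $d$ and $N$.

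### 2.4. Discussion on the difference between ReLU and smooth nonlinearities

The exponents have a simple interpretation. To make one output depend on many inputs, the flow stores partial results as small displacements and then combines them. A smooth function combines signals of sizes $t_1,\dots,t_m$ into a signal of size $t_1\cdots t_m$. A ReLU kink combines them into a signal of size $\min_lt_l$. Exponents therefore add in the first case, while only the largest counts in the second.

If the data have distinct values in every coordinate, then $r^s(X)=1$. Larger exponents come from repeated values, as in binary or quantized data.

The lower bound is stable near such data. Suppose $X'$ is obtained by moving each point of $X$ by at most $\delta$. Since $\varphi-\mathrm{id}$ is $(e^{LT}-1)$-Lipschitz, the argument of Section 3.3.3 gives $\tau_{X'}(\varepsilon)\ge c\min\{\varepsilon^{1/r^s(X)},\varepsilon/\delta\}$.

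All our estimates concern small displacements and bounded weights. We do not track how the constants depend on $X$, and we do not count switches.

## 3. Proofs of the Theorems

### 3.1. Proof strategy and overview

Let $G$ be the product of the coordinate projections of $X$. Restriction to $X$ maps $R_G(T)$ onto $R_X(T)$ and $B_G^s(T)$ onto $B_X^s(T)$. It therefore suffices to prove (2.3) on the grid $G$. We use three techniques.

**(1) A chain rule for differences.** It bounds the mixed differences of a flow map without differentiating $f$, and gives the outer inclusion. It is a discrete Faà di Bruno formula; compare [11].

**(2) Substitution of shifts.** We realize each tree by shifting coordinates, applying a monomial field, and shifting back. Reusing coordinates in this way is analogous to the register programs of Ben-Or and Cleve [3].

**(3) Exact correction.** The remaining error is removed at a nearby configuration where the fields span all directions. This is a small-time version of the argument in [4, Theorem 2.11].

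### 3.2. Useful lemmas

Let $\overline{\mathcal H}_T$ be the closure of $\mathcal H_T$ under locally uniform convergence. Its members are $e^{LT}$-Lipschitz, and $\overline{\mathcal H}_T\circ\overline{\mathcal H}_{T'}\subset\overline{\mathcal H}_{T+T'}$.

Let $\mathcal C_k$ be the closed convex hull, in the same topology, of the functions $\pm f_k(\Lambda\,\cdot+b)$ with $\Lambda$ diagonal and $\|\Lambda\|\le1$. Put $\|g\|_k=\inf\{A>0\mid g\in A\,\mathcal C_k\}$. The Lie–Trotter formula for a convex combination of Lipschitz fields preserves the total time, and flows depend continuously on the field [4, Lemmas 3.1 and 3.2]. Hence
$$\|g\|_k\le A\quad\Longrightarrow\quad\phi^t_{ge_k}\in\overline{\mathcal H}_{A|t|}\quad\text{for all }t\in\mathbb R.\tag{3.1}$$

We also use splitting formulas of arbitrary order [16, 21]. Given $n$ and $M$, there are indices $j_1,\dots,j_Q\in\{0,\dots,n\}$ and real numbers $c_1,\dots,c_Q$ such that, for any smooth fields $V_0,\dots,V_n$,
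$$\phi^{c_Qt}_{V_{j_Q}}\circ\dots\circ\phi^{c_1t}_{V_{j_1}}=\phi^t_{V_0+\dots+V_n}+O(|t|^M)\tag{3.2}$$
as $t\to0$, uniformly on compact sets.

**Lemma 3.1.**

1. *If $E\in\mathcal E_k$, then $\partial^\beta f_k\ne0$ for every multi-index $\beta$ supported in $E$.*
2. *A tempered distribution $F$ satisfies $(\partial_E)^mF\ne0$ for all $m$ if and only if $\operatorname{supp}\hat F$ contains a point with $\prod_{j\in E}\xi_j\ne0$.*

*Proof.* (1) Let $F$ be the convolution of $f_k$ with a Gaussian. Its derivatives of positive order are bounded, and $\partial^\beta F=0$ if and only if $\partial^\beta f_k=0$.

Suppose that $|\beta|\ge2$, $\beta_j\ge1$ and $\partial_j\partial^\beta F=0$. Then $\partial^{\beta-e_j}F$ is bounded and affine in $x_j$, so $\partial^\beta F=0$. Thus a nonzero derivative of order at least two stays nonzero when one of its positive indices is raised.

Start from $\partial_Ef_k$ if $|E|\ge2$, and from (A1) if $|E|=1$. We obtain $(\partial_E)^mf_k\ne0$ for all $m$, which implies the claim.

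(2) Put $q(\xi)=\prod_{j\in E}\xi_j$. If $q^m\hat F=0$, then $\operatorname{supp}\hat F\subset\{q=0\}$. Conversely, $\hat F$ has finite order $m_0$. If it is supported in $\{q=0\}$, it annihilates all test functions whose derivatives up to order $m_0$ vanish there [14, Theorem 2.3.3]. Hence $q^{m_0+1}\hat F=0$. ∎

The next lemma supplies fields at unit scale. It assumes no smoothness of $f$.

**Lemma 3.2.** *Let $E\in\mathcal E_k$, let $Q$ be a polynomial in $y_E$, let $A\subset\mathbb R^d$ be finite, and let $M\in\mathbb N$. There is a smooth $g$ with $\|g\|_k<\infty$ whose derivatives up to order $M$ agree with those of $Q$ on $A$.*

*Proof.* Let $F$ be the Gaussian average of $f_k$. Then $F(\Lambda\,\cdot+b)\in\mathcal C_k$ for $\|\Lambda\|\le1$. The $M$-jets of these functions on $A$ span a finite-dimensional, hence closed, space.

Differentiating in the diagonal entries of $\Lambda$ at $\Lambda=0$ shows that this space contains the jet of $\partial^\beta F(b)\,y^\beta$ for all $\beta$ and $b$. By Lemma 3.1(1), it contains the jets of all monomials in $y_E$. ∎

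A kink supplies fields at small scales as well. The proof adapts the ridgelet reconstruction formula [6, 18] to diagonal dilations.

**Lemma 3.3.** *Let $f$ have order $s<\infty$, let $E\in\mathcal E_k$, and let $\theta\in C_c^\infty(\mathbb R^E)$. Then $g_\rho(y)=\rho^s\theta(y_E/\rho)$ satisfies $\|g_\rho\|_k\le C$ for all small $\rho>0$.*

*Proof.* Take $b_0$, $P$ and $F_0$ from (O2). By (O1), the functions converging to $F_0$ are bounded by $C|y|^s$. By Lemma 3.1(2), there is a real Schwartz function $\psi$ with $\int F_0\psi\ne0$ such that $\hat\psi$ is compactly supported in $\{|\xi_j|\ge\delta\text{ for all }j\in E\}$, for some $\delta>0$. Since $\psi$ annihilates polynomials, dominated convergence gives
$$|A(\rho)|\ge c\rho^s\ \text{ for small }\rho,\qquad A(\rho):=\int f_k(b_0+\rho v)\psi(v)\,dv .$$

First let $\theta$ be a real Schwartz function with $\operatorname{supp}\hat\theta\subset[-\delta,\delta]^E$. For $\lambda\in\mathbb R^E$, let $\Lambda$ be the diagonal matrix with entries $\lambda_j$ on $E$ and $0$ elsewhere. Define a real function $\mu(\lambda,b)$ by its Fourier transform in $b$:
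$$\hat\mu(\lambda,\xi)=(2\pi)^{-|E|}\Big(\prod_{j\in E}|\xi_j|\Big)\,\hat\theta\big(-(\Lambda\xi)_E\big)\,\hat\psi(\xi).$$
It vanishes unless $\|\Lambda\|\le1$, it decays rapidly in $b$, and $\|\mu\|_{L^1}\le C\|\hat\theta\|_{C^{2d}}$.

The substitution $\eta_j=-\lambda_j\xi_j$ and Fourier inversion give $\int\hat\mu(\lambda,\xi)e^{-\mathrm i\xi\cdot\Lambda y}d\lambda=\theta(y_E)\hat\psi(\xi)$. Equivalently, $\int\mu(\lambda,v-\Lambda y)\,d\lambda=\theta(y_E)\psi(v)$. Therefore
$$\iint\mu(\lambda,b)\,f_k(\Lambda y+b_0+\rho b)\,d\lambda\,db=A(\rho)\,\theta(y_E/\rho).$$
Approximating the integral by Riemann sums yields
$$\|\theta(\cdot/\rho)\|_k\le C\|\hat\theta\|_{C^{2d}}\,\rho^{-s}.\tag{3.3}$$

Now let $\theta\in C_c^\infty$. A smooth, even, dyadic partition of unity in frequency gives a uniformly convergent sum $\theta(y)=\sum_{j\ge0}\theta_j(2^jy/\delta)$. Here $\operatorname{supp}\hat\theta_j\subset[-\delta,\delta]^E$, and $\|\hat\theta_j\|_{C^{2d}}$ decays faster than every power of $2^{-j}$. Apply (3.3) to $\theta_j$ at scale $2^{-j}\delta\rho$, and sum over $j$. ∎

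For $x,x'\in G$ and $U\subset[d]$, let $x^U$ be the point that agrees with $x'$ on $U$ and with $x$ elsewhere. For a function $v$ on $G$, put
$$\Box_Sv=\sum_{U\subset S}(-1)^{|S\setminus U|}v(x^U),\qquad\text{so that}\qquad v(x^S)=\sum_{U\subset S}\Box_Uv.\tag{3.4}$$
For functions on $\mathbb R^d$, write $\Delta_hF=F(\cdot+h)-F$.

**Lemma 3.4.** *Let $Y:G\to\mathbb R^d$, $F:\mathbb R^d\to\mathbb R$ and $S\ne\emptyset$. With $h_{i,U}=(\Box_UY_i)e_i$, we have*
$$\Box_S(F\circ Y)=\sum_{J}\Big(\prod_{(i,U)\in J}\Delta_{h_{i,U}}\Big)F\,\big(Y(x)\big).$$
*The sum runs over all sets $J$ of pairs $(i,U)$, with $i\in[d]$ and $U\ne\emptyset$, whose sets $U$ have union $S$.*

*Proof.* Let $V\subset S$. By (3.4), $Y(x^V)$ is obtained from $Y(x)$ by adding all $h_{i,U}$ with $\emptyset\ne U\subset V$. Hence
$$F(Y(x^V))=\prod_{i,\ \emptyset\ne U\subset V}(1+\Delta_{h_{i,U}})F\,\big(Y(x)\big).$$
Expand the product. The term indexed by $J$ occurs exactly when $V$ contains the union of its sets. It therefore survives the alternating sum over $V\subset S$ exactly when that union is $S$. ∎

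The last lemma is known in the theory of hierarchical models; compare [15].

**Lemma 3.5.** *Every function on a set $X$ of $N$ points is a sum of functions of at most $\lfloor\log_2N\rfloor$ coordinates each.*

*Proof.* Choose a coordinate that is not constant on $X$, and keep only the points where it takes its least frequent value. At most half of the points remain. Repeating this isolates one point of $X$ by prescribing at most $\lfloor\log_2N\rfloor$ coordinates.

Remove that point from $X$ and start again. The indicator functions of the resulting $N$ prescriptions form a triangular basis of $\mathbb R^X$. ∎

### 3.3. Proof of Theorem 2.5

We abbreviate $r_k^s(S)$ to $r_k(S)$ and assume $T\le1$.

#### 3.3.1. The outer inclusion

By (O1), or by the boundedness of derivatives if $s=\infty$, every $F=f_k(\Lambda\,\cdot+b)$ with $\|\Lambda\|\le1$ satisfies
$$\|\Delta_{h_1}\cdots\Delta_{h_m}F\|_\infty\le C_m\prod_{l=1}^m|h_l|^{\pi_l},\tag{3.5}$$
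with $\pi_l$ as in (2.1). To see this, write the first $\min\{m,\lceil s\rceil-1\}$ differences as integrals of derivatives. Use the Hölder bound on the next difference, if there is one, and bound each remaining difference operator by $2$.

Since $\Lambda$ is diagonal, a product of differences along coordinate directions annihilates $F$ unless the set of these directions belongs to $\mathcal E_k$.

Let $Y(t)=\mathrm{id}+u(t)$, $0\le t\le T$, be a trajectory of $G$. We prove by induction on $|S|\ge1$ that
$$q_k:=\sup_{t\le T}\ \max_{x,x'\in G}|\Box_Su_k(t)|\le CT^{r_k(S)}\qquad\text{for all }k.\tag{3.6}$$
The Lipschitz bound on flow maps already gives $q_k\le C$.

Put $a_{i,U}=0$ if $U=\{i\}$, and $a_{i,U}=r_i(U)$ otherwise. For $U\ne\emptyset$, the difference $\Box_U$ annihilates the $i$th coordinate function unless $U=\{i\}$. The induction hypothesis therefore gives
$$|\Box_UY_i|\le CT^{a_{i,U}}\qquad\text{for }\emptyset\ne U\subsetneq S.$$
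Apply Lemma 3.4 to $\dot u_k=D_{kk}\,F\circ Y$. There are two kinds of nonzero terms.

- *All sets $U$ in $J$ are proper subsets of $S$.* By (3.5), the term is at most $CT^{\langle a_{i,U}:(i,U)\in J\rangle_s}$. Form a tree with root $k$ and one branch for each $(i,U)\in J$. The branch is a leaf labelled $i$ if $U=\{i\}$, and an optimal tree for $r_i(U)$ otherwise. Since the term is nonzero, this is an interaction tree, and its leaf labels include $S$. So the term is at most $CT^{r_k(S)-1}$.
- *The set $J$ contains a pair $(i,S)$.* Then $i\to k$, and the term is at most $C|\Box_SY_i|$. This is at most $Cq_i$, plus a constant if $S=\{i\}$. In that exceptional case $r_k(S)=1$.

Integrating in time gives
$$q_k\le CT^{r_k(S)}+CT\sum_{i\to k}q_i .$$
If $i\to k$, adding a new root to a tree shows that $r_k(S)\le1+r_i(S)$. Substituting the inequality into itself $n$ times thus gives $q_k\le C_nT^{r_k(S)}+C_nT^n$. Taking $n\ge\max_kr_k(S)$ proves (3.6).

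Finally, fix $x$. By (3.4), $u_k(x')=u_k(x)+\sum_{S\ne\emptyset}\Box_Su_k$, and $\Box_Su_k$ depends only on $x'_S$. Hence $u\in B_G^s(CT)+\mathbb R^d$.

#### 3.3.2. The inner inclusion

Fix $p\in G$. For $x\in G$, let $\chi_S(x)=1$ if $x_S=p_S$, and $\chi_S(x)=0$ otherwise. We write points near $G$ as $x+z$ with $x\in G$, and consider polynomial fields $Z_x(z)$ that depend on $x$ and $T$.

Call $Z$ *realizable at scale $T^a$* if for all $K$ and $M$ there is a constant $C$ with the following property. For all small $T$ and all $|t|\le K$, some $\varphi\in\overline{\mathcal H}_{CT}$ satisfies
$$|\varphi(x+z)-x-\phi^t_{Z_x}(z)|\le CT^M\qquad\text{for }x\in G,\ |z|\le KT^a .$$

Realizability passes to smaller scales and to bounded multiples of $Z$. A fixed number of realizable flows can be composed, provided that each receives inputs of the order of its own scale. The times add. The total error remains $O(T^M)$, because the maps $\varphi$ are uniformly Lipschitz.

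**Lemma 3.6 (Substitution).** *Let $a\ge1$, let $\alpha$ be a multi-index with $\alpha_i\ge1$, and suppose that*
$$\eta:=\gamma+a(|\alpha|-1)\ge1.$$
*If $T^\gamma\chi_Sz^\alpha e_k$ and $T^a\chi_Ue_i$ are realizable at scale $T^a$, then so is $T^{\gamma+a}\chi_{S\cup U}z^{\alpha-e_i}e_k$.*

*Proof.* In the variable $\zeta=z/T^a$, the given fields are $T^\eta\chi_S\zeta^\alpha e_k$ and $\chi_Ue_i$. Conjugating the first flow by the time-$j$ flow of the second shows that $T^\eta V_j$ is realizable, where
$$V_j=\chi_S\,(\zeta+j\chi_Ue_i)^\alpha e_k,\qquad j=0,\dots,\alpha_i.$$
By solving a Vandermonde system, choose numbers $\kappa_j$ with $\sum_j\kappa_jj^n=\delta_{n1}/\alpha_i$ for $0\le n\le\alpha_i$. Then
$$\sum_j\kappa_jV_j=\chi_{S\cup U}\,\zeta^{\alpha-e_i}e_k .$$
The fields $\kappa_jV_j$ do not depend on $T$. Apply (3.2) to them with time $tT^\eta$. All intermediate values of $\zeta$ stay bounded, and the error is $O(T^M)$ because $\eta\ge1$. Thus $T^\eta\sum_j\kappa_jV_j$ is realizable. In the variable $z$, this is the required field. ∎

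The lemma allows $i=k$, so repeated labels cause no difficulty.

**Lemma 3.7.** *Consider an interaction tree with root label $k$ and weight $w$. Let $U$ be the set of labels of its nodes other than the root. For every $a\ge w$, the shift $T^a\chi_Ue_k$ is realizable at scale $T^a$.*

*Proof.* We use induction on the depth. Let $E\in\mathcal E_k$ be the set of labels of the children of the root. Let the children that are not leaves have labels $i_1,\dots,i_m$ and weights $a_1\ge\dots\ge a_m\ge1$. Let $U_l$ be the set of labels strictly below the $l$th of them. Then $U=E\cup U_1\cup\dots\cup U_m$. Put $\alpha=e_{i_1}+\dots+e_{i_m}$, which is supported in $E$.

*Case $m\le s$.* Here $w=1+a_1+\dots+a_m$. Hermite interpolation in the variables $y_E$, together with Lemma 3.2, gives for each $M$ a function $g$ with $\|g\|_k<\infty$ and
$$g(x+z)=\chi_E(x)z^\alpha+O(|z|^M)\qquad\text{for }x\in G.$$
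By (3.1) and Grönwall's inequality, $T\chi_Ez^\alpha e_k$ is realizable at scale $T$.

Apply Lemma 3.6 with the shifts $T^{a_l}\chi_{U_l}e_{i_l}$, which the induction hypothesis provides, in the order $l=m,\dots,1$. In this order the scales never increase. At the first step, $\eta=1+a_m(m-1)\ge1$. A substitution leaves $\eta$ unchanged, and passing to a smaller scale cannot decrease $\eta$ while $|\alpha|\ge1$. So every step is allowed, and the result is $T^w\chi_Ue_k$. If $m=0$, no substitution is needed.

*Case $m>s$.* Put $n=\lceil s\rceil\le m$ and $\rho=T^{a_n}$. Given $K$, choose $\theta\in C_c^\infty(\mathbb R^E)$ with $\theta(\zeta)=\zeta^\alpha$ for $|\zeta|\le K+1$. By Lemma 3.3 and translation invariance, the function
$$g(y)=\rho^s\theta\big((y_E-p_E)/\rho\big)$$
satisfies $\|g\|_k\le C$. For small $T$ and $|z|\le(K+1)\rho$, we have $g(x+z)=\rho^{s-m}\chi_E(x)z^\alpha$. In time $KT$, the field $ge_k$ moves points by $O(T\rho^s)=o(\rho)$. By (3.1), the field
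$$T^{1+a_n(s-m)}\chi_Ez^\alpha e_k$$
is therefore realizable at scale $T^{a_n}$. It has $\eta=1+a_n(s-1)\ge1$.

Substitute as in the first case, with each exponent $a_l$ replaced by $\max\{a_l,a_n\}$. The induction hypothesis allows this. The final exponent is
$$1+a_n(s-m)+\sum_{l<n}a_l+(m-n+1)a_n=1+\sum_{l<n}a_l+(s-n+1)a_n=w .$$

In both cases $T^w\chi_Ue_k$ is realizable at a scale no smaller than $T^w$. Reducing the time and the scale gives the claim for all $a\ge w$. ∎

We now finish in three steps. Put $r_*=\max_kr_k([d])$. The box $B^s_G(T)$ contains every $u$ with $\|u\|_\infty\le T^{r_*}$.

*Step 1: approximation.* Let $u\in B_G^s(T)$. For each term of (2.2), take an optimal tree. Its set $U$ contains $S$. Hence $v_{k,S}$ is a combination of indicators $\chi_U$, for various $p\in G$, with coefficients in $[-1,1]$.

Thus $u$ is a sum of a bounded number of shifts covered by Lemma 3.7. Apply them in order of decreasing exponent. When a shift with exponent $a$ is applied, the displacement accumulated so far is $O(T^a)$, as required. Take $M\ge r_*+1$, and approximate the resulting element of $\overline{\mathcal H}_{CT}$ by a flow map. We obtain a constant $C_0$ and a map $\varphi\in\mathcal H_{C_0T}$ with
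$$\|(\varphi-\mathrm{id})|_G-u\|_\infty\le C_0T^{r_*+1}.$$

*Step 2: iteration.* Let $Y=\mathrm{id}+u$. For small $T$, the Lipschitz bound on $\varphi^{-1}$ gives $\|\varphi^{-1}\circ Y-\mathrm{id}\|_\infty\le(T/2)^{r_*}$. So Step 1 applies to $\varphi^{-1}\circ Y-\mathrm{id}$, with $T/2$ in place of $T$. Continuing and composing the maps, we obtain $\Phi_n\in\mathcal H_{2C_0T}$ with
$$\Phi_n^{-1}\circ Y\to\mathrm{id}\quad\text{and hence}\quad\Phi_n\to Y\qquad\text{on }G.\tag{3.7}$$

*Step 3: exactness.* By (3.7), the closure of $R_G(2C_0T)$ contains an open ball. Hence there is $\psi\in\mathcal H_{2C_0T}$ such that the points of $\psi(G)$ have distinct values in every coordinate.

For each $k$, choose $j\to k$. Polynomials in $y_j$ take arbitrary values on $\psi(G)$. By Lemma 3.2, and because finite-dimensional spans are closed, the functions $f_k(\Lambda\,\cdot+b)$ with $\|\Lambda\|\le1$ span all functions on $\psi(G)$. We can therefore choose admissible fields $g_1,\dots,g_q$, with $q=d|G|$, whose restrictions to $\psi(G)$ form a basis. On $G$,
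$$\phi^{t_q}_{g_q}\circ\dots\circ\phi^{t_1}_{g_1}\circ\psi=\psi+\sum_it_i\,g_i\circ\psi+O(|t|^2).$$
The left side is continuous in $t$. By Brouwer's fixed point theorem, its values for $\sum_i|t_i|\le T$ cover a neighbourhood of $\psi|_G$. Composing with $\psi^{-1}$ shows that $R_G((4C_0+1)T)$ contains a neighbourhood of $0$.

By (3.7), this neighbourhood contains $\Phi_n^{-1}\circ Y-\mathrm{id}$ for large $n$. Hence $u\in R_G((6C_0+1)T)$, which proves the inner inclusion.

#### 3.3.3. From boxes to the cost

Let $r=r^s(X)$. By the definition of $r$, the box $B^s_X(T)$ contains a ball of radius $cT^r$. So $\tau_X(\varepsilon)\le C\varepsilon^{1/r}$.

For the lower bound, we choose $k$ and a nonzero linear functional $\ell$ on $\mathbb R^X$ that annihilates the constants and all functions of $x_S$ with $r_k(S)<r$. If $r>1$, this is possible by the minimality of $r$, since $r_k(\emptyset)=1$. If $r=1$, it is possible because $|X|\ge2$.

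The outer inclusion gives $|\ell(u_k)|\le CT^r$ for all $u\in R_X(T)$. So $R_X(T)$ can contain the ball of radius $\varepsilon$ only if $\varepsilon\le CT^r$. ∎

### 3.4. Proof of Proposition 2.6

(1) For $s=1$, condition (O1) is the Lipschitz property. For each $b$, the function $f_k(b+y)-f_k(b)$ agrees near $y=0$ with a positively homogeneous function $F_b$, and only finitely many functions $F_b$ occur.

Let $E\in\mathcal E_k$. By Lemma 3.1(1), for every $m$ some $F_b$ satisfies $(\partial_E)^mF_b\ne0$. One of them does so for infinitely many $m$, and hence for all $m$. This is (O2).

(2) Fix $k$ and drop it from the notation. If $\partial_Ef_k\neq0$, then clearly $E$ lies in the support of some $w_\nu$.

Conversely, let $\beta$ be supported in the support of $w_\nu$. For each $\nu'\ne\nu$, differentiate $\partial^\beta f_k$ along a vector orthogonal to $w_{\nu'}$ but not to $w_\nu$. What remains is a nonzero multiple of a derivative of $\sigma$, composed with $w_\nu\cdot x+b_\nu$. It is nonzero, since a nonlinear Lipschitz function is not a polynomial. This proves (A1) and the description of $\mathcal E_k$.

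The map $f$ inherits its regularity from $\sigma$. If $s<\infty$, let $t_0$ be a point at which $\sigma$ has a nonpolynomial limit $\sigma_0$ as in (O2). Choose $b$ with $w_\nu\cdot b+b_\nu=t_0$, outside the finitely many singular hyperplanes of the other terms. Then $F_0$ is $a_\nu\sigma_0(w_\nu\cdot y)$ plus a polynomial. So (O2) holds for every nonempty $E$ in the support of $w_\nu$. ∎

### 3.5. Proof for Examples 2.7 and 2.8

Suppose that $X$ contains the vertices of an axis-parallel box with edge directions $S$. The difference $\Box_S$ over this box annihilates the functions of $x_U$ unless $U\supset S$. Hence
$$r^s(X)\ge\max_kr_k^s(S),\qquad\text{and in particular}\qquad r^s(\{0,1\}^d)=\max_kr_k^s([d]).\tag{3.8}$$

*Example 2.7.* The interaction sets are the singletons, so siblings carry the same label. Fix $j\in S$, and give the root $|S|$ children labelled $j$. Let one of them be a leaf, and place below each of the others a single leaf, using every label in $S\setminus\{j\}$ once. This tree has weight $1+\min\{|S|-1,s\}$.

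Conversely, we show by induction that a tree with $n$ distinct leaf labels has weight at least $\min\{n,1+s\}$. If the root has at least $s$ internal children, its weight is at least $1+s$. Otherwise its weight is $1$ plus the sum of their weights. The leaves adjacent to the root supply at most one label, so the internal children supply at least $n-1$ labels in total. By induction, their weights sum to at least $\min\{n-1,s\}$.

The formula for $N$ points now follows from Lemma 3.5 and from (3.8), applied to a box of dimension $\min\{d,\lfloor\log_2N\rfloor\}$.

*Example 2.8.* The children of a node labelled $k$ may carry any labels equal or adjacent to $k$. A leaf labelled $j$ lies at depth at least $\operatorname{dist}(j,k)$ below a root labelled $k$, and shortest paths attain this for $j\neq k$. So $r_k^1([d])=\max_j\operatorname{dist}(j,k)$.

If the leaf labels include $[d]$, the labels of the internal nodes form a connected dominating set containing $k$. Conversely, take a spanning tree of such a set, rooted at $k$. Attach to each vertex one leaf for that vertex and one for each of its neighbours. This gives $r_k^\infty([d])=\gamma_k$, and (3.8) yields both formulas.

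For the convolution, $\Gamma$ has diameter $n-1$, and each vertex dominates at most nine vertices. Finally, replacing a tree by its root-to-leaf paths, joined only at the root, gives
$$r_k^s(S)\le1+s\big(r_k^1(S)-1\big).$$
For $s=2$ this is the stated bound for ELU. ∎

### 3.6. Proof of Theorem 2.9

With $s=1$, Section 3.3.1 uses only the Lipschitz property of $f$. With $s=\infty$, only the first case of Lemma 3.7 occurs. That case rests on Lemma 3.2, which needs no smoothness. Hence
$$B_X^\infty(cT)\subset R_X(T)\subset B_X^1(CT)+\mathbb R^d,$$
and (2.4) follows as in Section 3.3.3.

(1) Whether $r_k^s(S)=1$ does not depend on $s$, and every other value is at least $2$. So either $r^1(X)=r^\infty(X)=1$, or $r^1(X)\ge2$.

(2) If $[d]\in\mathcal E_k$ for every $k$, then all exponents equal $1$. Otherwise $r^1(\{0,1\}^d)\ge2$ by (3.8). By Lemma 3.1, the condition $[d]\in\mathcal E_k$ is equivalent to the stated condition on $\operatorname{supp}\hat f_k$.

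(3) If $f$ is fully coordinate nonlinear, the tree constructed for Example 2.7 is an interaction tree for $f$. Hence $r_k^\infty(S)\le|S|$ for $S\ne\emptyset$. Lemma 3.5 then gives $r^\infty(X)\le\min\{d,\lfloor\log_2N\rfloor\}$. ∎

## References

[1] A. Álvarez-López, J. Cheng, L. Zhang, and Q. Li, *Point interpolation and distributional universality in flow-based generative models*, arXiv:2611.04207, 2026.

[2] A. Álvarez-López, A. Hadj Slimane, and E. Zuazua, *Interplay between depth and width for interpolation in neural ODEs*, Neural Networks, 180 (2024), 106640.

[3] M. Ben-Or and R. Cleve, *Computing algebraic formulas using a constant number of registers*, SIAM J. Comput., 21 (1992), pp. 54–58.

[4] Y. Cai and Y. Duan, *Achieving universal approximation and universal interpolation via nonlinearity of control families*, arXiv:2510.03676, 2025.

[5] Y. Cai and X.-C. Tai, *Universal approximation by neural flows with separation structure*, arXiv:2612.39034, 2026.

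[6] E. J. Candès, *Harmonic analysis of neural networks*, Appl. Comput. Harmon. Anal., 6 (1999), pp. 197–218.

[7] J. Cheng, Q. Li, T. Lin, and Z. Shen, *Interpolation, approximation, and controllability of deep neural networks*, SIAM J. Control Optim., 63 (2025), pp. 625–649.

[8] J. Cheng, Q. Li, T. Lin, and Z. Shen, *Deep learning and the rate of approximation by flows*, arXiv:2603.15363, 2026.

[9] C. Cuchiero, M. Larsson, and J. Teichmann, *Deep neural networks, generic universal interpolation, and controlled ODEs*, SIAM J. Math. Data Sci., 2 (2020), pp. 901–919.

[10] Y. Duan and Y. Cai, *A minimal control family of dynamical systems for universal approximation*, IEEE Trans. Automat. Control, 2025.

[11] P. Duarte and M. J. Torres, *A discrete Faà di Bruno's formula*, preprint, 2008.

[12] E. Feleqi and F. Rampazzo, *Iterated Lie brackets for nonsmooth vector fields*, NoDEA Nonlinear Differential Equations Appl., 24 (2017).

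[13] J. Frankle, D. J. Schwab, and A. S. Morcos, *Training BatchNorm and only BatchNorm: On the expressive power of random features in CNNs*, ICLR, 2021.

[14] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer, 1990.

[15] T. Kahle, *Neighborliness of marginal polytopes*, Beiträge Algebra Geom., 51 (2010), pp. 45–56.

[16] R. I. McLachlan and G. R. W. Quispel, *Splitting methods*, Acta Numer., 11 (2002), pp. 341–434.

[17] A. Montanari and D. Morbidelli, *Nonsmooth Hörmander vector fields and their control balls*, Trans. Amer. Math. Soc., 364 (2012), pp. 2339–2375.

[18] N. Murata, *An integral representation of functions using three-layered networks and their approximation bounds*, Neural Networks, 9 (1996), pp. 947–956.

[19] A. Nagel, E. M. Stein, and S. Wainger, *Balls and metrics defined by vector fields I: Basic properties*, Acta Math., 155 (1985), pp. 103–147.

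[20] D. Ruiz-Balet and E. Zuazua, *Neural ODE control for classification, approximation, and transport*, SIAM Rev., 65 (2023), pp. 735–773.

[21] H. Yoshida, *Construction of higher order symplectic integrators*, Phys. Lett. A, 150 (1990), pp. 262–268.
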